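# Are Wide Bins Enough: Testing the Resolution of a Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a distribution over $[n]$ *$w$-wide* if it is a histogram in which every bin contains at least $w$ points. Such a distribution has at most $k=n/w$ bins, in unknown positions. We show that for every $2\le w\le n$ and every small constant $\varepsilon$, deciding whether an unknown distribution is $w$-wide or $\varepsilon$-far from $w$-wide takes
$$\Theta\big(\sqrt n+(nk)^{1/3}+k^{6/7}\big)$$
samples. In contrast, testing for $k$ bins of arbitrary widths takes $\tilde\Theta(\sqrt{nk})$ samples. The first two terms are the cost of testing against a *given* partition, so not knowing the bins is free precisely when $k=O(n^{7/11})$. For large $k$, the tester succeeds although almost all bins receive no sample.

## 1 Introduction

### 1.1 Motivation and background

A histogram can be kept simple by limiting the number of its bins, or by requiring them to be wide. Distribution testing has concentrated on the first option. Indyk, Levi, and Rubinfeld [ILR12] introduced the problem of testing whether a distribution over $[n]$ is a $k$-histogram, and Canonne [Can16] proposed that its sample complexity *decouples* into roughly $\sqrt n$ for the domain plus roughly $k$ for the bins.

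The lower bound of [Can16] is valid, but the matching upper bound turned out to be incorrect. Canonne, Diakonikolas, Kane, and Liu [CDKL22] showed that the answer is $\tilde\Theta(\sqrt{nk})$ for constant distance. Their hard instances use bins consisting of a single point, whose collisions mask irregularity in the rest of the domain.

This suggests looking at the second option, which is also the classical one in statistics [Sco79, FD81]: *does the distribution have any feature narrower than $w$, or is it a histogram with all bins of width at least $w$?* The bins may have different widths, and their positions are not given. To our knowledge, this testing question has not been studied.

### 1.2 Our results

Let $\mathcal W_w$ be the class of $w$-wide distributions over $[n]$. Throughout, $k=n/w$, which need not be an integer.

**Theorem 1.1** (Upper Bound). *For all $2\le w\le n$, the class $\mathcal W_w$ can be tested with*
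$$O\Big(\frac{\sqrt n}{\varepsilon^2}+\frac{(nk)^{1/3}}{\varepsilon^{4/3}}\Big)+k^{6/7}\operatorname{poly}(1/\varepsilon)$$
*samples.*

**Theorem 1.2** (Lower Bound). *There is an absolute constant $\varepsilon_0>0$ such that, for all $2\le w\le n$ and $\varepsilon\le\varepsilon_0$, testing $\mathcal W_w$ requires*
$$\Omega\Big(\frac{\sqrt n}{\varepsilon^2}+\frac{(nk)^{1/3}}{\varepsilon^{4/3}}+\frac{k^{6/7}}{\varepsilon^{8/7}}+\frac{k^{3/4}}{\varepsilon^2}\Big)$$
*samples.*

For constant $\varepsilon$ the bounds match up to a constant factor, and there are three regimes.

| Range of $k=n/w$ | Sample complexity |
|---|---|
| $k\le n^{1/2}$ | $\Theta(\sqrt n)$ |
| $n^{1/2}\le k\le n^{7/11}$ | $\Theta((nk)^{1/3})$ |
| $n^{7/11}\le k\le n/2$ | $\Theta(k^{6/7})$ |

For instance, testing whether every element has the same probability as one of its neighbors (the case $w=2$) takes $\Theta(n^{6/7})$ samples. The bounds also match in $\varepsilon$ when $k\le\varepsilon^{21}n^{7/11}$. We do not determine the dependence on $\varepsilon$ in general.

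The proof also yields a decoupled bound, of the form sought in [Can16], for every class of wide histograms.

**Theorem 1.3** (Subclasses). *Every $\mathcal P\subseteq\mathcal W_w$ can be tested with $O(\sqrt n/\varepsilon^2+k/\varepsilon^3+1/\varepsilon^{12})$ samples.*

Some subclasses do require $\Omega(k/\log k)$ samples (Remark 4.5).

**Comparison with previous work.** Improving on [ILR12, CDGR16], the tester of [CDKL22] for $k$-histograms uses $\tilde O(\sqrt{nk}/\varepsilon+k/\varepsilon^2+\sqrt n/\varepsilon^2)$ samples. Following it with an agnostic learner [ADLS17] gives the same bound for $\mathcal W_w$, which is the best we can derive from earlier results. For constant $\varepsilon$, Theorem 1.1 improves on it by a polynomial factor whenever $k=n^{\Omega(1)}$. Once $k\gg\sqrt n$, it is also below the $\Theta(k)$ samples needed to learn a distribution promised to lie in $\mathcal W_w$.

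Diakonikolas and Kane [DK16] showed that testing flatness on a *given* partition into $k$ intervals has worst-case complexity $\Theta(\sqrt n/\varepsilon^2+(nk)^{1/3}/\varepsilon^{4/3})$. Thus, for wide bins, the price of not knowing the partition is an additive term independent of $n$.

### 1.3 Techniques

**Upper bound.** The testers of [Can16, CDKL22] try to locate the jumps and discard their surroundings. With $o(k)$ samples this cannot be done, so we use an identity that holds wherever the jump is. A wide histogram $f$ has at most one jump in a window of length $w$. If $L$ and $R$ are its averages over the outer thirds of the window, then
$$(f(x)-L)(f(x)-R)=0$$
throughout the middle third. The integral $Q$ of this expression can be estimated from pairs of samples.

For a general $f$, oscillation makes $Q$ positive, while a gradual passage from $L$ to $R$ makes it negative. These effects can cancel across windows. Squaring $Q$ would prevent this, but at too high a cost in variance when $w$ is large.

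Our main ingredient, Lemma 3.8, instead bounds the negative contribution by nonnegative quartic forms, one per dyadic scale, all vanishing on wide histograms. The noise at scale $2^{-j}$ grows like $2^{5j/2}$, but it enters through a cube root and with weight $2^{-j}$. The scales therefore sum geometrically, and no logarithm is lost. A second, simpler test checks the spacing of the jumps.

**Lower bound.** In each block of the domain we fix two possible jump locations, about $w/2$ apart. The pair of jump sizes is a random vertex of a square. For yes-instances the vertices lie on the axes, so only one jump occurs. For no-instances the square is rotated by $45^\circ$, so both occur. The two choices agree on moments up to degree three.

Several ideas are borrowed. The exponent $6/7$ appears in the work of Canonne, Diakonikolas, Kane, and Stewart on conditional independence [CDKS18], where it also comes from a quartic signal. We follow that work in summing, over many sparsely sampled sets, unbiased estimators weighted by sample counts. Collision counting goes back to [GR00]. The lower bound uses random signs as in [Pan08], and heavy decoys as in [BFR+00, DK16].

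### 1.4 Organization

Section 2 fixes notation. Section 3 proves Theorems 1.1 and 1.3, and Section 4 proves Theorem 1.2.

## 2 Notations and Preliminaries

A distribution $D$ belongs to $\mathcal W_w$ if $[n]$ can be partitioned into intervals of at least $w$ points, on each of which $D$ is constant. We write $\mathrm{d_{TV}}(D,D')=\frac12\|D-D'\|_1$ and $y_+=\max(y,0)$. A tester for $\mathcal P$ must accept every $D\in\mathcal P$ and reject every $D$ with $\mathrm{d_{TV}}(D,\mathcal P)\ge\varepsilon$, each with probability at least $2/3$. Implied constants in the proofs are absolute.

**Poissonization.** Our subroutines draw $\operatorname{Poisson}(m)$ samples, so that samples in disjoint sets are independent. Stopping at $100m$ samples adds at most $1/100$ to the error probability.

**Passing to densities.** We represent $D$ by the density $f(x)=D(\lfloor x\rfloor+1)$ on $[0,n)$, which we can sample by adding uniform noise. We write $f(S)=\int_S f$ and ignore null sets.

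**Fact 2.1.** *Let $h\ge0$ be a step function on $[0,n)$ whose bins all have length at least $w$. Then $\mathrm{d_{TV}}(D,\mathcal W_w)\le\|f-h\|_1$.*

*Proof.* For $u\in[0,1)$, the function $H_u(i)=h(i-1+u)$ has bins of at least $w$ points. The average of $\|H_u-D\|_1$ over $u$ equals $\|f-h\|_1$. Choose a $u$ that does no worse than average. If $H_u=0$ the claim is trivial. Otherwise, normalizing $H_u$ at most doubles its $\ell_1$ distance to $D$. □

**Cells, windows and slots.** View $[0,n)$ as a circle. Starting at $0$, cut it into $K=3\lceil k\rceil$ *cells* of length $a=n/K\in[w/6,w/3]$. The *window* of a cell consists of that cell and its two neighbors. The windows form three *families*, each of which partitions the circle. When cells are cut further into equal parts, we call the parts *slots*.

If $D\in\mathcal W_w$, then $f$ has at most one jump inside each window. Hence, for each $x$ in the middle cell,
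$$f\text{ is constant on the part of the window to the left of }x,\text{ or on the part to its right.}\tag{1}$$

## 3 Upper bound: an efficient testing algorithm

We prove the following explicit form of Theorem 1.1.

**Theorem 3.1.** *The class $\mathcal W_w$ has a tester with sample complexity*
$$O\Big(\frac{\sqrt n}{\varepsilon^2}+\frac{(nk)^{1/3}}{\varepsilon^{4/3}}+\frac{k^{6/7}}{\varepsilon^{12}}\Big).$$
*For fixed $\varepsilon$, its number of arithmetic operations is nearly linear in its sample size.*

### 3.1 Tools from previous work

For $N\sim\operatorname{Poisson}(\mu)$, define
$$\omega_2(\mu)=\mathbb E[N\mathbf 1_{N\ge2}]=\mu(1-e^{-\mu}),\qquad \omega_4(\mu)=\mathbb E\lfloor N/4\rfloor .$$
Then
$$\frac{\mu^2}{1+\mu}\le\omega_2\le\min(\mu,\mu^2),\qquad \omega_4\le\omega_2,\qquad \omega_4=\Theta(\min(\mu,\mu^4)),\tag{2}$$
and $\operatorname{Var}\lfloor N/4\rfloor=O(\omega_4)$. For $\mu\le1$, the last two claims follow from $\mathbf 1_{N=4}\le\lfloor N/4\rfloor\le\lfloor N/4\rfloor^2\le N(N-1)(N-2)(N-3)$. For $\mu\ge1$, they follow from $|\lfloor N/4\rfloor-N/4|\le1$ and the monotonicity of $\omega_4$.

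Let $X_1,\dots,X_N$ be the samples falling in a set $S$, and let $\mu=mf(S)$. Given a function $h$ of four points, the *quadruple sum* of $h$ over $S$ adds its values on the first $\lfloor N/4\rfloor$ disjoint quadruples of samples. Given a function $\phi$ of two points, the *pair sum* is $\frac1{N-1}\sum_{i\ne i'}\phi(X_i,X_{i'})$, or $0$ if $N<2$. Expectations of $h$ and $\phi$ are over independent points drawn from $f$ conditioned on $S$.

**Fact 3.2.**

1. *The quadruple sum has mean $\omega_4(\mu)\,\mathbb Eh$ and variance $O(\omega_4(\mu)\,\mathbb Eh^2)$.*
2. *The pair sum has mean $\omega_2(\mu)\,\mathbb E\phi$. If the conditional expectation of $\phi$ given either argument is bounded by an absolute constant, its variance is $O(\mu+\min(1,\mu)\,\mathbb E\phi^2)$.*

*Proof.* Condition on $N$ and use the law of total variance. The first item follows from the bounds above. For the second, the variance formula for U-statistics [Hoe48] bounds the conditional variance by $O(N+\mathbb E\phi^2)$ when $N\ge2$. Also, $N\mathbf 1_{N\ge2}=N-\mathbf 1_{N=1}$ has variance at most $4\mu$. □

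We also use the standard fact that $O(G/\varepsilon^2)$ samples suffice to learn a distribution on $G$ points to $\ell_1$ error $\varepsilon$, with probability $9/10$.

### 3.2 Proof of Theorem 3.1

The first stage of the algorithm rules out structure much finer than a cell.

**Definition 3.3.** A function $g\ge0$ on $[0,n)$ is *tame* if:

1. $a\sum_C\sup_C g\le3$, where $C$ ranges over the cells; and
2. for every cell and every $j\ge1$, it is constant on all but at most two of the $2^j$ equal parts of that cell.

We say that $f$ is *$\delta$-tame* if $\|f-g\|_1\le\delta$ for some tame $g$.

If $D\in\mathcal W_w$, then $f$ is tame. Indeed, (1) gives $a\sup_Cf\le f(W)$ for the window $W$ of $C$, and $\sum_Wf(W)=3$.

Cut every cell into $s$ slots, where $s$ is a power of two, and let $\bar f$ be obtained by averaging $f$ over each slot. A tame $g$ satisfies $\|g-\bar g\|_1\le6/s$, and averaging contracts the $L_1$ norm. So if $f$ is $\delta$-tame,
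$$\|f-\bar f\|_1\le2\delta+6/s,\qquad f(S)\le\delta+3/s,\tag{3}$$
where $S$ is any union of slots with at most one slot from each cell.

**Proposition 3.4.** *There is an algorithm* TAME *that uses*
$$O\Big(\frac{\sqrt n}{\delta^2}+\frac{(nk)^{1/3}}{\delta^{4/3}}+\frac{k^{6/7}}{\delta^{12/7}}+\frac1{\delta^{12}}\Big)$$
*samples and, with probability at least $9/10$, accepts if $D\in\mathcal W_w$ and rejects if $f$ is not $\delta$-tame.*

When $k$ is small, we can finish by learning.

**Lemma 3.5.** *Let $\mathcal P\subseteq\mathcal W_w$. Under the promise that $f$ is $(\varepsilon/20)$-tame, $\mathcal P$ can be tested with $O(k/\varepsilon^3)$ samples and error probability $1/10$.*

*Proof.* Take a power of two $s\in[100/\varepsilon,200/\varepsilon)$ and learn $\bar f$ to $L_1$ error $\varepsilon/10$. By (3), the estimate is within $0.26\varepsilon$ of $f$. Accept if and only if it is within $\varepsilon/2$ in $L_1$ of the density of a member of $\mathcal P$. □

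Theorem 1.3 follows from these two statements, since $(nk)^{1/3}/\varepsilon^{4/3}=(\sqrt n/\varepsilon^2)^{2/3}k^{1/3}\le\sqrt n/\varepsilon^2+k$.

**Measuring the spacing of jumps.** When $k$ is large, learning is too expensive. Fix $\delta\le1/10$ and a power of two $s\in[\delta^{-2},2\delta^{-2})$. There are then $G=Ks$ slots of length $b=a/s$. Put $r=\lfloor w/b\rfloor\in[3s,6s]$. For $1\le i<G$, let $d_i$ be the mass of slot $i+1$ minus the mass of slot $i$.

Say that $i$ and $j$ *conflict* if $2\le|j-i|\le r-2$, or if $i=j$ and $\min(i,G-i)<r$. Define
$$v(f)=\sum_{i\le j\text{ in conflict}}\min(|d_i|,|d_j|).$$
If $D\in\mathcal W_w$, then $v(f)=0$. Indeed, a nonzero term would require two jumps less than $w$ apart, or a jump less than $w$ from an end of $[0,n)$.

**Lemma 3.6.** *If $k\ge3/\delta$, $f$ is $\delta$-tame and $v(f)\le\delta^3$, then $\mathrm{d_{TV}}(D,\mathcal W_w)=O(\delta)$.*

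**Proposition 3.7.** *If $k\ge\delta^{-33}$, there is an algorithm* SPACING *that uses $O(k^{6/7}/\delta^{12})$ samples and, with probability at least $9/10$, accepts if $v(f)=0$ and rejects if $v(f)>\delta^3$.*

> **Algorithm 1**
>
> 1. Set $\delta=\varepsilon/C_0$, for a large absolute constant $C_0\ge20$.
> 2. Run TAME. If it rejects, reject.
> 3. If $k<\delta^{-33}$, return the answer of Lemma 3.5 for $\mathcal P=\mathcal W_w$.
> 4. Otherwise, return the answer of SPACING.

**Outline and correctness.** With probability at least $4/5$, both subroutines that are run meet their guarantees. In that case, every $D\in\mathcal W_w$ is accepted. Conversely, if $D$ is accepted then $f$ is $\delta$-tame, and Lemma 3.5 or Lemma 3.6 gives $\mathrm{d_{TV}}(D,\mathcal W_w)<\varepsilon$. In Step 3 we have $k/\varepsilon^3=O(k^{6/7}/\varepsilon^{8})$, so the sample bound follows.

For fixed $\varepsilon$, the statistics defined below can be computed in nearly linear time by sorting. In Step 3, Fact 2.1 lets us compare the estimate with step functions having real breakpoints. This is a semialgebraic feasibility problem whose size is bounded in terms of $\varepsilon$ alone.

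It remains to prove Proposition 3.4, Lemma 3.6 and Proposition 3.7.

#### 3.2.1 An inequality for one window

Fix a window $W$ with $f(W)>0$. Rescale it to $[-1,2)$, and let $p$ be the density of a sample conditioned on falling in $W$. Put
$$L=\int_{-1}^0p,\qquad R=\int_1^2p,\qquad q(y)=(y-L)(y-R).$$
Note that $L,R\in[0,1]$. For $j\ge1$, let $I_{j,1},\dots,I_{j,2^j}$ be the equal parts of $[0,1)$, which we call the intervals of *level* $j$. Let $M_{j,i}$ be the average of $p$ on $I_{j,i}$. Define
$$Q=\int_0^1q(p),\qquad \tilde Q=Q-\int_0^1(p-2)_+^2,\qquad P_j=\sum_{i=1}^{2^j-1}(M_{j,i}-L)^2(M_{j,i+1}-R)^2 .$$

Let $\mathcal G$ be the set of functions $g:[0,1)\to[0,1]$ that are constant on all but at most two intervals of each level. With $\rho(z)=\min(z^2,|z|)$, set
$$e=\inf_{g\in\mathcal G}\int_0^1\rho(p-g).$$
We have
$$e\le1,\qquad \inf_{g\in\mathcal G}\int_0^1|p-g|\le\sqrt e+e\le2\sqrt e,\qquad \int_0^1(p-2)_+\le e.\tag{4}$$
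These follow, respectively, from taking $g=0$, from Cauchy–Schwarz, and from $g\le1$.

If $D\in\mathcal W_w$, then (1) shows that $p\in\{L,R\}$ on $[0,1)$ and that $Q=\tilde Q=P_j=e=0$. The next lemma is a quantitative converse.

**Lemma 3.8.** *For every window and every $J\ge1$,*
$$e\le\tilde Q+4\sum_{j=1}^J2^{-j}P_j^{1/3}+2^{-J}.$$

*Proof.* Call $I_{j,i}$ *unsettled* if $q(M_{j,i})<-2\sqrt{P_j}$, and *settled* otherwise. We first show that each level has at most two unsettled intervals.

If level $j$ has one, then $L\ne R$. Put $y_i=(M_{j,i}-L)/(R-L)$ and $\xi=\sqrt{P_j}/(R-L)^2$. The definition of $P_j$ gives
$$|y_i|\,|1-y_{i+1}|\le\xi\qquad\text{for all }i<2^j .$$
An interval is unsettled exactly when $y_i(1-y_i)>2\xi$. This forces $2\xi<y_i<1-2\xi$ and $\xi<1/8$. Let $i$ be the first unsettled index. Then $|1-y_{i+1}|\le\xi/y_i\le1/2$, so $y_{i+1}\ge1/2$. Whenever $y_{i'}\ge1/2$, we get $|1-y_{i'+1}|\le2\xi$, and so again $y_{i'+1}\ge1/2$. By induction, every index from $i+2$ onward is settled.

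Now build a partition of $[0,1)$. Start from its two halves, and repeatedly bisect any unsettled part whose level is less than $J$. At most two intervals are bisected at each level, so the partition has at most four parts of each level. On a part $I$ where $p$ has average $M$, let $g$ be the point closest to $M$ in the segment between $L$ and $R$. Then $g\in\mathcal G$.

For $g\in[0,1]$ and $y\ge0$,
$$q(y)-(y-2)_+^2=q(g)+q'(g)(y-g)+\big[(y-g)^2-(y-2)_+^2\big].$$
The bracket is at least $\rho(y-g)$. This is clear for $y\le2$, and for $y>2$ the bracket equals $(2-g)(2y-g-2)\ge y-g$. By the choice of $g$, we also have $q'(g)(M-g)\ge0$ and $q(g)=\min(q(M),0)$. Integrating over $I$,
$$\int_I\rho(p-g)\le\int_I\big[q(p)-(p-2)_+^2\big]+|I|\,(-q(M))_+ .$$

We always have $-q(M)\le1/4$. For a settled part of level $j$, it follows that
$$(-q(M))_+\le\min\big(1/4,\,2\sqrt{P_j}\big)\le(1/4)^{1/3}\big(2\sqrt{P_j}\big)^{2/3}=P_j^{1/3}.$$
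There are at most two unsettled parts, both of level $J$. Summing over the parts proves the lemma. □

#### 3.2.2 Testing tameness: proof of Proposition 3.4

We treat each of the three families separately. Sums over $W$ range over the windows of positive mass in one family. We write $\mu_W=mf(W)$, and subscripts $W$ refer to the quantities of Section 3.2.1. Define
$$\mathcal E=\sum_W\omega_2(\mu_W)\,e_W\le m,\qquad \tau=\frac{\delta^2m^2}{36(m+K)} .$$

If $\mathcal E<\tau$, then Cauchy–Schwarz and (2) give
$$\sum_Wf(W)\cdot2\sqrt{e_W}\le\frac2m\sqrt{\mathcal E\,(m+K)}<\frac\delta3 .$$
Suppose this holds for all three families. For each window, take a near-optimal $g$ from (4), multiply it by $f(W)/a$, and place it on the middle cell (using $0$ if $f(W)=0$). The resulting function is tame and within $\delta$ of $f$. So it suffices to reject whenever some family has $\mathcal E\ge\tau$.

**The quadratic statistic.** Cut $[0,n)$ into *atoms* of length $1/6$, on which $f$ is constant. In the rescaled window, atoms have length $1/A$, where $A=6a\in[w,2w]$. In particular, an atom meeting $[0,1)$ lies inside the window. Let $\theta(x)$ be the fraction of the atom of $x$ that lies in $[0,1)$, and write $x\sim y$ if $x$ and $y$ share an atom. Set
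$$\phi(x,y)=A\,\theta(x)\mathbf 1_{x\sim y}-\mathbf 1_{x\in[0,1),\,y\notin[0,1)}+\mathbf 1_{x<0,\,y\ge1}.$$
Then $\mathbb E\phi=\int_0^1p^2-(L+R)\int_0^1p+LR=Q$. Let $Z$ be the total of the pair sums of $\phi$ over the windows.

Heavy atoms can give $Z$ a large variance, but they contribute only nonnegative collision terms. For the analysis, define $\tilde\phi$ and $\tilde Z$ by multiplying $\theta$ by $(4p-4)/p^2\le1$ on the atoms where $p>2$. Then $\tilde Z\le Z$, with equality if $D\in\mathcal W_w$, and $\mathbb E\tilde\phi=\tilde Q$.

The first term of $\tilde\phi$ lies in $[0,A]$, and its conditional expectation given either argument is at most $4$. Hence $\mathbb E\tilde\phi^2=O(w)$, and Fact 3.2 gives
$$\mathbb E\tilde Z=\sum_W\omega_2(\mu_W)\tilde Q_W,\qquad \operatorname{Var}\tilde Z=O\big(m+w\min(m,K)\big).\tag{5}$$

**The quartic statistics.** Fix $j$, and abbreviate $t=2^j$ and $M_i=M_{j,i}$. Set
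$$\alpha_i=t\mathbf 1_{I_{j,i}}-\mathbf 1_{[-1,0)},\qquad \beta_i=t\mathbf 1_{I_{j,i+1}}-\mathbf 1_{[1,2)},$$
$$h_j(x_1,x_2,x_3,x_4)=\sum_{i<t}\alpha_i(x_1)\alpha_i(x_2)\beta_i(x_3)\beta_i(x_4).$$
Then $\mathbb Eh_j=P_j$. Let $Y_j$ be the total of the quadruple sums of $h_j$ over the windows.

We have $\mathbb E[\alpha_i\alpha_{i'}]=tM_i\mathbf 1_{i=i'}+L$, and similarly for the $\beta_i$. Therefore
$$\mathbb Eh_j^2\le t^2+\sum_{i<t}(tM_i+L)^2(tM_{i+1}+R)^2=O\Big(t^4\Big(P_j+t+\sum_iM_i^2\Big)\Big).$$
Here we used $tM_i+L\le t(|M_i-L|+2)$ and its analogue for $R$.

Since $\sum_iM_i\le t$, we have $M_i^2\le2M_i+t(M_i-2)_+$. Convexity and (4) give $\sum_i(M_i-2)_+\le te$. Thus $\mathbb Eh_j^2=O(t^4P_j+t^5+t^6e)$. By Fact 3.2 and $\omega_4\le\omega_2\le\mu$,
$$\mathbb EY_j=\sum_W\omega_4(\mu_W)P_{j,W},\qquad \operatorname{Var}Y_j=O\big(2^{4j}\,\mathbb EY_j+2^{5j}m+2^{6j}\mathcal E\big).\tag{6}$$

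**The test.** Let $\kappa$ be a large constant, and put $\tau_j=\kappa\,2^{11j/4}\sqrt m$. The algorithm TAME rejects if, in some family,
$$Z>\tau/4\qquad\text{or}\qquad Y_j>\tau_j\ \text{ for some }j\ge1\text{ with }2^j\le m^{1/6}.$$
Choose $m$ so that, for a constant $C_1$ that is large compared with $\kappa$,
$$\tau\ge C_1\Big(m^{5/6}+\sqrt{w\min(m,K)}\Big).\tag{7}$$
If $m\ge K$, this holds once $m$ is a large multiple of $\delta^{-12}+\sqrt n/\delta^2$. If $m<K$, it holds once $m$ is a large multiple of $k^{6/7}/\delta^{12/7}+(nk)^{1/3}/\delta^{4/3}$. So the stated sample size suffices.

**Completeness.** If $D\in\mathcal W_w$, then $Z=\tilde Z$ and $\mathbb EZ=\mathbb EY_j=\mathcal E=0$. By (5)–(7) and Chebyshev's inequality, the rejection probability is
$$O(C_1^{-2})+\sum_{j\ge1}O(\kappa^{-2}2^{-j/2})\le1/10 .$$

**Soundness.** Suppose that $\mathcal E\ge\tau$ in some family. Choose $J$ with $4m/\mathcal E\le2^J<8m/\mathcal E$. By (7), $2^J\le m^{1/6}$, so the algorithm examines $Y_1,\dots,Y_J$. For $j\le J$, the variance bound in (6) simplifies to $O(2^{4j}\,\mathbb EY_j+2^{5j}m)$.

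First suppose that $\mathbb EY_j\ge2\tau_j$ for some $j\le J$. Then
$$\Pr[Y_j\le\tau_j]=O\Big(\frac{2^{4j}}{\tau_j}+\frac{2^{5j}m}{\tau_j^2}\Big)=O(1/\kappa),$$
and the algorithm rejects with probability at least $9/10$.

Otherwise, $\mathbb EY_j<2\tau_j$ for all $j\le J$. By (2), $\omega_2(\mu)=O(\mu^{2/3}\omega_4(\mu)^{1/3})$. Hölder's inequality then gives
$$\sum_W\omega_2(\mu_W)P_{j,W}^{1/3}=O\big(m^{2/3}(\mathbb EY_j)^{1/3}\big)=O\big(\kappa^{1/3}\,2^{11j/12}\,m^{5/6}\big).$$
Multiply Lemma 3.8 by $\omega_2(\mu_W)$ and sum over $W$. Since $\sum_j2^{-j/12}$ converges and $2^{-J}m\le\mathcal E/4$,
$$\mathcal E\le\mathbb E\tilde Z+O(\kappa^{1/3}m^{5/6})+\mathcal E/4 .$$
By (7), this implies $\mathbb E\tilde Z\ge\tau/2$. Finally, (5) and (7) give
$$\Pr[Z\le\tau/4]\le\Pr[\tilde Z\le\tau/4]=O(C_1^{-2})\le1/10.\qquad\square$$

#### 3.2.3 Testing the spacing of the jumps

*Proof of Lemma 3.6.* We construct a step function with bins slightly too narrow, and then widen them.

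Call an index $i$ *dominant* if $|d_i|>|d_j|$ for every $j$ in conflict with $i$. Every other index attains the minimum in some term of $v(f)$, so
$$\sum_{i\text{ not dominant}}|d_i|\le2v(f).$$
Dominant indices lie in $[r,G-r]$, and no two of them conflict. Cut $[0,n)$ after slot $i$ for each dominant $i$. Every resulting run of slots is either *long*, with at least $r-1$ slots, or a single slot preceded by a long run. In particular, each cell contains at most one single slot.

Divide the long runs into pieces of between $r-1$ and $2r-3$ slots, and average $\bar f$ over each piece. This changes $\bar f$ by at most $2r\cdot2v(f)=O(\delta)$ in $L_1$. Then attach each single slot to the piece on its left, giving it the height of that piece. This costs at most $1/(r-1)$ plus the total mass of the single slots, which is $O(\delta)$ by (3).

Using (3) once more, we obtain a step function $h\ge0$ with $\|f-h\|_1=O(\delta)$. Its bins have length at most $2w$ and at least $w-2b\ge(1-\delta^2)w$.

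Let $B=\lceil1/\delta\rceil$. The function $h$ has at least $k/2\ge B$ bins. Number them from left to right, and *mark* those in one residue class modulo $B$. By averaging, we can choose the class so that the marked bins and their neighbors have total mass $O(\delta)$. Assign each unmarked bin to the nearest marked bin on its left, or to the first marked bin if there is none on its left.

Lengthen every unmarked bin by $\delta^2w$, keeping its height, and make room by pushing toward its assigned marked bin. No endpoint moves by more than $B\delta^2w=O(\delta w)$. A marked bin loses length at most $2B\delta^2w<w/2$, so there is enough room. Finally, merge the remainder of each marked bin into a neighboring bin, giving it that neighbor's height. All bins now have length at least $w$.

It remains to bound the change in $L_1$. A bin of height $y$ originally has mass $\Theta(yw)$. If it is marked or adjacent to a marked bin, it contributes $O(yw)$ to the change. Otherwise it contributes $O(\delta yw)$. The total is $O(\delta)$, and Fact 2.1 completes the proof. □

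*Proof of Proposition 3.7.* Let $\sigma_i$ be the indicator of slot $i+1$ minus that of slot $i$. For a conflicting pair $i\le j$, let $S_{ij}$ be the union of slots $i,i+1,j,j+1$. We omit pairs with $f(S_{ij})=0$. Put
$$\mu_{ij}=mf(S_{ij}),\qquad \gamma_{ij}=\frac{\min(|d_i|,|d_j|)}{f(S_{ij})} .$$
Take the quadruple sum of $\sigma_i(x_1)\sigma_i(x_2)\sigma_j(x_3)\sigma_j(x_4)$ over each $S_{ij}$, and let $T$ be the total.

Each slot lies in $O(r)$ of the sets $S_{ij}$. Hence $\sum\mu_{ij}=O(rm)$, and each quadruple sum is independent of all but $O(r)$ others. By Fact 3.2,
$$\operatorname{Var}T=O(r^2m),\qquad \mathbb ET=\sum\omega_4(\mu_{ij})\frac{d_i^2d_j^2}{f(S_{ij})^4}\ge\sum\omega_4(\mu_{ij})\gamma_{ij}^4 .$$
If $v(f)=0$, then $\mathbb ET=0$.

There are $O(r^2k)$ conflicting pairs, and $(\mu^4/\omega_4(\mu))^{1/3}=O(1+\mu)$ by (2). Hölder's inequality therefore gives
$$m\,v(f)=\sum\mu_{ij}\gamma_{ij}\le(\mathbb ET)^{1/4}\cdot O\big((r^2k+rm)^{3/4}\big).$$
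So if $v(f)>\delta^3$, recalling that $r=\Theta(\delta^{-2})$,
$$\frac{\mathbb ET}{r\sqrt m}=\Omega\Big(\min\Big(\frac{\delta^{26}m^{7/2}}{k^3},\ \delta^{20}\sqrt m\Big)\Big).$$
Take $m=C_2k^{6/7}/\delta^{12}$. Since $k\ge\delta^{-33}$, we have $m\ge C_2\delta^{-40}$, and the right-hand side is $\Omega(\sqrt{C_2})$. For a large constant $C_2$, Chebyshev's inequality shows that rejecting when $T>C_2^{1/4}r\sqrt m$ has the required guarantees. □

This completes the proof of Theorem 3.1.

## 4 An information-theoretic lower bound

Theorem 1.2 combines the following two statements. In both, $2\le w\le n$ and $\varepsilon$ is below a small absolute constant.

**Proposition 4.1.** *Testing $\mathcal W_w$ requires $\Omega(\sqrt n/\varepsilon^2+(nk)^{1/3}/\varepsilon^{4/3})$ samples.*

**Proposition 4.2.** *Testing $\mathcal W_w$ requires $\Omega(k^{6/7}/\varepsilon^{8/7}+k^{3/4}/\varepsilon^2)$ samples.*

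We certify distance from $\mathcal W_w$ using disjoint triples of points.

**Fact 4.3.** *Let $H$ be a scalar multiple of a member of $\mathcal W_w$, let $1\le u\le w/2$, and let $x\pm u\in[n]$. Then every function $F$ satisfies*
$$\sum_{y\in\{x-u,x,x+u\}}|F(y)-H(y)|\ge\min_\pm|F(x\pm u)-F(x)| .$$

*Proof.* The bin of $x$ has more than $2u-1$ points, so it contains $x-u$ or $x+u$. Apply the triangle inequality. □

**A common construction.** Partition $[n]$ into $\ell$ intervals, called *blocks*, of at least $w$ points each. For each block $B$ we will specify two laws, $\mathcal Y$ and $\mathcal N$, on functions $z:B\to[-1,1]$ with average zero. Under $\mathcal Y$, we require $z=0$ with probability at least $1/2$. Inner products and norms on $B^d$ are taken with respect to the uniform probability measure. Put
$$\Delta_d=\big\|\mathbb E_{\mathcal N}\,z^{\otimes d}-\mathbb E_{\mathcal Y}\,z^{\otimes d}\big\|^2\le4 .$$

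Fix $m$ and $\eta\in(0,1]$, and let $\lambda=m/\ell$ and $\bar\lambda=\min(\lambda,1)$. Define a random function $F\ge0$, independently on each block, as follows.

- If $\lambda\le1$, then with probability $\lambda/2$ the block is a *decoy*, and $F=1/(m|B|)$ on it.
- On a block that is not a decoy, $F=(1+\eta z)/(\ell|B|)$. Here $z\sim\mathcal Y$ in the yes-case and $z\sim\mathcal N$ in the no-case.

We observe each point $i$ a $\operatorname{Poisson}(mF(i))$ number of times.

**Lemma 4.4.** *Let $x=\lambda\bar\lambda\eta^2$. On each block, the $\chi^2$-divergence of the no-observation from the yes-observation is at most*
$$\frac6{\bar\lambda}\sum_{d\ge1}\frac{x^d}{d!}\Delta_d .$$

*Proof.* Record the number $j$ of samples in the block, and their locations $y_1,\dots,y_j$ in random order. Write $\pi_\mu(j)=e^{-\mu}\mu^j/j!$. With respect to the uniform measure on $B^j$, a decoy gives density $\pi_1(j)$, and any other block gives density $\pi_\lambda(j)\,\mathbb E\prod_{i\le j}(1+\eta z(y_i))$.

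Expand this product over subsets of $[j]$. Terms for different subsets are orthogonal, because every $z$ has average zero. So the difference between the two densities has squared norm at most
$$\pi_\lambda(j)^2\sum_{d\ge1}\binom jd\eta^{2d}\Delta_d .$$

If $\lambda>1$, the yes-density is at least $\pi_\lambda(j)/2$. If $\lambda\le1$, it is at least $\lambda\pi_1(j)/2$, and
$$\frac{\pi_\lambda(j)^2}{\pi_1(j)}=\exp\big((1-\lambda)^2\big)\,\pi_{\lambda^2}(j)\le3\,\pi_{\lambda^2}(j).$$
In either case, divide by the lower bound and sum over $j$, using $\sum_j\pi_\mu(j)\binom jd=\mu^d/d!$. □

**From the construction to testers.** Suppose that $m$ exceeds a large absolute constant and that:

- (a) the bounds of Lemma 4.4 sum to at most $1/100$ over the blocks;
- (b) in the yes-case, $F/\|F\|_1\in\mathcal W_w$; and
- (c) in the no-case, with probability at least $0.99$, $F$ is at $\ell_1$ distance $\Omega(\eta)$ from every multiple of a member of $\mathcal W_w$.

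We claim that testing then needs more than $m/2$ samples, provided that $\eta$ is a large enough constant multiple of $\varepsilon$.

We always have $\|F\|_1\ge1$, and $\mathbb E\|F\|_1\le3/2$. So $\|F\|_1\le51$ with probability at least $0.99$. By (c), $F/\|F\|_1$ is then $\varepsilon$-far from $\mathcal W_w$ in the no-case with probability at least $0.98$. Also, with probability at least $0.99$, the observation supplies $m/2$ independent samples from $F/\|F\|_1$.

A tester using that many samples would therefore distinguish the two cases with advantage greater than $1/4$. But $1+\chi^2$ is multiplicative over independent blocks, so (a) bounds the total variation distance by $\frac12\sqrt{\exp(1/100)-1}<1/10$. This proves the claim.

In both applications below, we take $m$ to be a small constant multiple of the claimed bound. It then exceeds any required absolute constant once $\varepsilon$ is small enough.

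### 4.1 Proof of Proposition 4.1

For $n=2$ this is the usual bound for testing a coin, so assume $n\ge3$. Let $w'=\max(w,3)$, and use $\ell=\Theta(k)$ blocks with sizes in $[w',2w')$. Under $\mathcal Y$, let $z=0$, so that (b) holds. Under $\mathcal N$, take $\lfloor|B|/3\rfloor$ disjoint triples of consecutive points. On each triple set $z=\pm(\frac12,-1,\frac12)$ with an independent random sign, and set $z=0$ elsewhere.

By Fact 4.3 with $u=1$, each block that is not a decoy contributes $\Omega(\eta/\ell)$ to the distance in (c). If $\lambda>1$, there are no decoys. Otherwise $\ell\ge m$ is large, and with probability at least $0.99$ a quarter or more of the blocks are not decoys. So (c) holds.

For independent $z,z'\sim\mathcal N$, we have $\Delta_d=\mathbb E\langle z,z'\rangle^d$. Moreover, $\langle z,z'\rangle$ is $\frac3{2|B|}$ times a sum of at most $|B|/3$ independent signs. Hence
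$$\sum_{d\ge1}\frac{x^d}{d!}\Delta_d=\mathbb E\exp\big(x\langle z,z'\rangle\big)-1\le\exp(x^2/w)-1 .$$
Thus (a) holds as soon as
$$\frac{\ell x^2}{\bar\lambda w}=\min\Big(\frac{m^2\eta^4}{\ell w},\ \frac{m^3\eta^4}{\ell^2w}\Big)$$
is below a small constant. Since $\ell w=\Theta(n)$, this is the case when $m$ is a small multiple of $\max\big(\sqrt n/\varepsilon^2,\ (nk)^{1/3}/\varepsilon^{4/3}\big)$. □

### 4.2 Proof of Proposition 4.2

We may assume that $k$ exceeds a large constant, since otherwise Proposition 4.1 applies. Use $\ell=\Theta(k)$ blocks with sizes in $[3w,6w)$, and let $u=\lfloor w/2\rfloor$. Number the points of each block from $1$. Let $\psi_1$ and $\psi_2$ be the functions $\frac12\mathbf 1_{i>w}$ and $\frac12\mathbf 1_{i>w+u}$, each shifted to have average zero on the block. Set
$$z=\zeta_1\psi_1+\zeta_2\psi_2 .$$
Under both laws, $(\zeta_1,\zeta_2)=(0,0)$ with probability $1/2$. Otherwise, the pair is uniform on
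$$\{(\pm\sqrt2,0),(0,\pm\sqrt2)\}\ \text{ under }\mathcal Y,\qquad \{-1,1\}^2\ \text{ under }\mathcal N .$$
In all cases $|z|\le1$.

In the yes-case, a block has at most one jump, with at least $w$ points on each side. So (b) holds.

In the no-case, each block independently has two jumps with probability at least $1/4$. Apply Fact 4.3 to the $u$ disjoint triples $(i-u,i,i+u)$ with $w<i\le w+u$. Such a block contributes at least
$$u\cdot\frac{\eta}{2\ell|B|}\ge\frac{\eta}{36\,\ell}$$
to the distance. With probability at least $0.99$ there are at least $\ell/8$ such blocks, so (c) holds.

Both laws of $(\zeta_1,\zeta_2)$ are invariant under changing the sign of either coordinate, and both have $\mathbb E\zeta_1^2=\mathbb E\zeta_2^2=1/2$. Their moments therefore agree up to degree three, and $\Delta_1=\Delta_2=\Delta_3=0$. For $x\le1$, the series in Lemma 4.4 is at most $4\sum_{d\ge4}x^d/d!\le x^4$. Thus (a) holds as soon as
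$$\frac{\ell x^4}{\bar\lambda}=\min\Big(\frac{m^4\eta^8}{\ell^3},\ \frac{m^7\eta^8}{\ell^6}\Big)$$
is below a small constant. This is the case when $m$ is a small multiple of $\max\big(k^{3/4}/\varepsilon^2,\ k^{6/7}/\varepsilon^{8/7}\big)$. □

**Remark 4.5.** Counting wide bins can be polynomially harder than checking their widths. Suppose that $w$ divides $n$, and let $j=\lfloor k/120\rfloor$ be large. By [Can16, Proposition 4.2], testing $j$-histograms over $[k]$ at a small constant distance $\varepsilon$ takes $\Omega(k/\log k)$ samples.

Spread each element of $[k]$ uniformly over $w$ consecutive points. This maps $j$-histograms to $w$-wide $j$-histograms. By the averaging argument of Fact 2.1, it maps distributions that are $\varepsilon$-far from $j$-histograms to distributions that are $\varepsilon/2$-far from them. Hence testing the subclass of $\mathcal W_w$ with at most $j$ bins takes $\Omega(k/\log k)$ samples, and the dependence on $k$ in Theorem 1.3 is nearly optimal.
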